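\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{An Elementary Convergence Proof for Temporal Difference\\
Evaluation of the Variance in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tamar, Di Castro and Mannor that
TD(0) with linear function approximation, run jointly for the mean and the
second moment of the cumulative reward, converges with probability 1. The
proof consists of a sum of squares identity, a change in the unit of reward,
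and the expansion of a square and of a cube. It uses no eigenvalues,
differential equations or martingale theory. The same identity yields their
LSTD and contraction results.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

To judge the risk of a policy in a Markov Decision Process (MDP), one often
needs the variance $V$ of the cumulative reward along with its mean $J$. Since
$V=M-J^2$, where $M$ is the second moment, it is enough to evaluate the pair
$(J,M)$, which solves a linear system \citep{sobel}. \citet{tamar13,tamar16}
designed Temporal Difference (TD) algorithms that learn this pair with linear
function approximation. Their main guarantee is that the joint TD(0) iterates
converge with probability 1 to the solution of a projected equation
\citep[Theorem 10]{tamar13}. Discounted versions were analyzed by
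\citet{prashanth} and \citet{sangadi}.

The difficulty is that the estimate of $J$ enters the update for $M$, so the
expected update may point away from the solution. The original proof quotes the
definiteness of the two diagonal blocks of the mean update matrix
\citep[Lemma 6.10]{bt96}, and deduces the location of its eigenvalues. It then
applies two theorems of the Ordinary Differential Equation (ODE) method
\citep{borkar}, one for boundedness of the iterates and one for convergence.
The shortest alternative we know of replaces the ODE method with the almost
supermartingale theorem of \citet{rs71}. This approach goes back to
\citet{gladyshev}; see \citet{vidyasagar} for a general treatment and
\citet{zhang} for ordinary linear TD. In the present problem it calls for the
same matrix facts, for a converse Lyapunov theorem, and for the martingale
convergence theorem on which the result of Robbins and Siegmund rests.

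Our proof needs none of these results. It starts from the observation that
\emph{the algorithm does not depend on the unit in which reward is measured,
while the coupling between $J$ and $M$ does}. There are three steps.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item Along each trajectory, the quadratic form of each diagonal block is a sum
of squares.
\item In a large enough unit of reward the coupling is small, and the expected
update points toward the solution in the Euclidean sense.
\item Expanding the squared error shows that a certain nonnegative series has
finite mean. Its terms bound the upward moves of the cubed error, truncated at
1, and this forces the error to zero.
\end{enumerate}
The assumptions are those of the original theorem. We also recover the
convergence of Least Squares TD (LSTD) and the contraction property of the
projected operator \citep[Theorem 9 and Lemma 7]{tamar13}, including the
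single-block contraction that is quoted there from \citet{bertsekas12}.

Each step has precedents. The positivity in (a) goes back to \citet{sutton},
and our identity is a trajectory version of the Dirichlet form used for TD by
\citet{ollivier} and \citet{liu}. Shrinking the off-diagonal part of a
triangular matrix by a diagonal scaling is a textbook device \citep{hj}, and
the weighted norm of \citet{tamar13} is an instance of it. The point of (b) is
that this scaling is a symmetry of the sampled algorithm. In (c), the recursion
for the mean squared error is that of \citet{rm51}. The principle that a slowly
moving sequence with a finite weighted sum tends to zero is familiar in
optimization \citep{alber,bt00,mairal}, and so is the idea of summing upward
moves \citep{bottou}. Our contribution is the proof that results from these
devices; the theorems are due to Tamar et al.

Section \ref{sec:background} fixes the model. Section \ref{sec:equation}
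describes the projected equation and carries out steps (a) and (b). Section
\ref{sec:algorithms} proves that the two algorithms converge, and Section
\ref{sec:conclusion} closes with some remarks on the scope of the argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Framework and Notation}\label{sec:background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A fixed policy induces a Markov chain $x_0,x_1,\dots$ on $X\cup\{x^*\}$, where
$X=\{1,\dots,n\}$ and $x^*$ is an absorbing terminal state. The initial state
is drawn from a fixed distribution on $X$. The transition probabilities are
$P(y|x)$, and $P$ denotes the $n\times n$ matrix with entries $P_{x,y}=P(y|x)$
for $x,y\in X$. Let $\tau$ be the hitting time of $x^*$. For a reward function
$r:X\to\R$, the functions $J(x)$ and $M(x)$ are the first two moments of
$\sum_{t<\tau}r(x_t)$ for the chain started at $x$.

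\begin{assumption}[Proper policy]\label{as:proper}
From every state, $x^*$ is reached within $n$ steps with positive probability.
\end{assumption}

If $p>0$ is the least of these probabilities, the Markov property gives
$\Pr(\tau>jn)\le(1-p)^j$. In particular, $\E[\tau^2]<\infty$. Let
$q(x)\triangleq\sum_{t\ge0}\Pr(x_t=x)$ be the expected number of visits to
$x\in X$, which is at most $\E[\tau]$.

\begin{assumption}\label{as:visited}
For every $x\in X$ we have $q(x)>0$.
\end{assumption}

Summing $\Pr(x_t=x,\,x_{t+1}=y)=\Pr(x_t=x)P(y|x)$ over $t$ shows that, for any
function $h$,
\begin{equation}\label{eq:occupancy}
\E\Big[\sum_{t<\tau}h(x_t,x_{t+1})\Big]
=\sum_{x\in X}q(x)\sum_{y\in X\cup\{x^*\}}P(y|x)\,h(x,y).
\end{equation}
We write $Q\triangleq\diag(q)$, $R\triangleq\diag(r)$ and
$\|f\|_q^2\triangleq f^\top Qf$. The symbol $\|\cdot\|$ stands for the
Euclidean norm and for the matrix norm that it induces.

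%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Projected Equation for the Mean and Second Moment}
\label{sec:equation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we write the projected equation as $Gw=g$, and show that $G$
may be taken to be positive definite.

\subsection{The Equation as an Expectation over Trajectories}

The pair $(J,M)$ is the fixed point of the map
\[
T(z_J,z_M)\triangleq\big(r+Pz_J,\;Rr+2RPz_J+Pz_M\big)
\]
on $\R^{2n}$. We approximate $J(x)$ by $\phi_J(x)^\top w_J$ and $M(x)$ by
$\phi_M(x)^\top w_M$. The two feature vectors may have different dimensions,
and both vanish at $x^*$. Let $\Phi_J$ and $\Phi_M$ have rows $\phi_J(x)^\top$
and $\phi_M(x)^\top$, for $x\in X$.

\begin{assumption}\label{as:rank}
Each of $\Phi_J$ and $\Phi_M$ has linearly independent columns.
\end{assumption}

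Let $\Pi_J\triangleq\Phi_J(\Phi_J^\top Q\Phi_J)^{-1}\Phi_J^\top Q$, define
$\Pi_M$ in the same way, and set $\Pi\triangleq\diag(\Pi_J,\Pi_M)$. The
algorithms seek weights $w=(w_J,w_M)$ that solve the \emph{projected equation}
\begin{equation}\label{eq:projected}
z=\Pi Tz,\qquad z=(\Phi_Jw_J,\Phi_Mw_M).
\end{equation}
They use the temporal differences of a transition from $x$ to $y$,
\begin{align*}
\delta_J(x,y;w)&\triangleq r(x)+\big(\phi_J(y)-\phi_J(x)\big)^\top w_J,\\
\delta_M(x,y;w)&\triangleq r(x)^2+2r(x)\phi_J(y)^\top w_J
 +\big(\phi_M(y)-\phi_M(x)\big)^\top w_M,
\end{align*}
which are accumulated along a trajectory into the random affine map
\[
F(w)\triangleq\sum_{t<\tau}
\begin{pmatrix}\phi_J(x_t)\,\delta_J(x_t,x_{t+1};w)\\
\phi_M(x_t)\,\delta_M(x_t,x_{t+1};w)\end{pmatrix}.
\]
There are finitely many possible transitions, so the coefficients of $F$ are
bounded by a constant times $\tau$. By \eqref{eq:occupancy},
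\begin{equation}\label{eq:mean}
\E[F(w)]=\begin{pmatrix}\Phi_J^\top Q\,(Tz-z)_J\\
\Phi_M^\top Q\,(Tz-z)_M\end{pmatrix}=g-Gw,
\qquad G\triangleq\begin{pmatrix}A&0\\-D&C\end{pmatrix},
\end{equation}
where $g\triangleq(\Phi_J^\top Qr,\;\Phi_M^\top QRr)$ and
\[
A\triangleq\Phi_J^\top Q(I-P)\Phi_J,\qquad
C\triangleq\Phi_M^\top Q(I-P)\Phi_M,\qquad
D\triangleq2\Phi_M^\top QRP\Phi_J.
\]
The middle expression in \eqref{eq:mean} vanishes exactly when $\Pi(Tz-z)=0$.
Since $\Pi z=z$, equation \eqref{eq:projected} is equivalent to $Gw=g$.

\subsection{A Sum of Squares}

The first lemma deals with the diagonal blocks of $G$.

\begin{lemma}\label{lem:squares}
Under Assumptions \ref{as:proper} and \ref{as:visited}, $f^\top Q(I-P)f>0$ for
every nonzero $f\in\R^n$.
\end{lemma}

\begin{proof}
Set $f(x^*)=0$ and $f_t=f(x_t)$. Since $f_\tau=0$, telescoping gives
\[
2\sum_{t<\tau}f_t(f_t-f_{t+1})=f_0^2+\sum_{t<\tau}(f_t-f_{t+1})^2 .
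\]
By \eqref{eq:occupancy}, the left side has mean $2f^\top Q(I-P)f$. The right
side is nonnegative, and it is positive whenever the trajectory visits a state
where $f\neq0$. This event has positive probability by Assumption
\ref{as:visited}.
\end{proof}

Take $f=\Phi_Ju$ and $f=\Phi_Mv$. By Assumption \ref{as:rank} and the
compactness of the unit sphere, there is a $c>0$ such that
\begin{equation}\label{eq:blocks}
u^\top Au\ge2c\|u\|^2,\qquad v^\top Cv\ge2c\|v\|^2\qquad\text{for all }u,v.
\end{equation}
Thus $A$ and $C$ are invertible, so $G$ is invertible, and \eqref{eq:projected}
has the unique solution $w^*\triangleq G^{-1}g$.

\subsection{Changing the Unit of Reward}

The full matrix $G$ need not be positive definite. For example, consider a
single state with reward $r$ that returns to itself with probability $1/2$, and
let both features equal 1. Then $w^\top Gw=w_J^2+w_M^2-2r\,w_Jw_M$, which is
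indefinite if $|r|>1$. However, whether $|r|>1$ is only a matter of units. The
next lemma says that the same is true in general.

\begin{lemma}\label{lem:units}
Suppose that Assumptions \ref{as:proper}--\ref{as:rank} are satisfied. For
$\epsilon>0$, let $F^\epsilon$ and $G^\epsilon$ denote $F$ and $G$ for the
reward $\epsilon r$, and let $Uw\triangleq(\epsilon w_J,\epsilon^2w_M)$. Then
$F^\epsilon(Uw)=UF(w)$ on every trajectory. If $\epsilon\|D\|\le c$, then
$w^\top G^\epsilon w\ge c\|w\|^2$ for all $w$.
\end{lemma}

\begin{proof}
Replacing $(r,w_J,w_M)$ with $(\epsilon r,\epsilon w_J,\epsilon^2w_M)$
multiplies $\delta_J$ by $\epsilon$ and $\delta_M$ by $\epsilon^2$, which is
the first claim. The matrices $A$ and $C$ do not involve $r$, and $D$ is linear
in $r$. Hence, by \eqref{eq:blocks},
\[
w^\top G^\epsilon w=w_J^\top Aw_J+w_M^\top Cw_M-\epsilon\,w_M^\top Dw_J
\ge(2c-\epsilon\|D\|)\|w\|^2.\qedhere
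\]
\end{proof}

\subsection{The Contraction Property}

Lemma \ref{lem:squares} also gives the contraction result of
\citet[Lemmas 5 and 7]{tamar13}.\footnote{Since $T$ is affine, the inequality
displayed in their Lemma 7 is to be read for the linear part of $\Pi T$, as it
is in their proof. We state it for differences.}

\begin{proposition}\label{prop:contraction}
Under Assumptions \ref{as:proper}--\ref{as:rank}, there are norms $\|\cdot\|_J$
and $\|\cdot\|_M$ on $\R^n$ in which $\Pi_JP$ and $\Pi_MP$, respectively, are
contractions. For any such norms there are $\alpha,\beta\in(0,1)$ such that the
norm $\|z\|_\alpha\triangleq\alpha\|z_J\|_J+(1-\alpha)\|z_M\|_M$ satisfies
\[
\|\Pi Tz-\Pi Tz'\|_\alpha\le\beta\|z-z'\|_\alpha
\qquad\text{for all }z,z'\in\R^{2n}.
\]
\end{proposition}

The convergence proofs below do not use this proposition, so its proof is
deferred to Appendix \ref{app:contraction}.

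%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the Simulation Based Algorithms}\label{sec:algorithms}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Both algorithms observe a sequence of independent trajectories. We denote by
$F_0,F_1,\dots$ the corresponding independent copies of $F$.

\subsection{The Least Squares TD Algorithm}

Write $\frac1N\sum_{k<N}F_k(w)=g_N-G_Nw$. The LSTD estimate is $G_N^{-1}g_N$.
The matrix $G_N$ is block triangular, and solving first for $w_J$ and then for
$w_M$ gives the formulas of \citet{tamar13}. As in that paper, convergence
comes from the law of large numbers.

\begin{theorem}\label{th:lstd}
Under Assumptions \ref{as:proper}--\ref{as:rank}, with probability 1 the matrix
$G_N$ is invertible for all large $N$, and $G_N^{-1}g_N\to w^*$.
\end{theorem}

\begin{proof}
The coefficients of the maps $F_k$ are i.i.d.\ and integrable, so
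$(G_N,g_N)\to(G,g)$ with probability 1. Matrix inversion is defined and
continuous near the invertible matrix $G$.
\end{proof}

\subsection{The Online TD(0) Algorithm}

Given any initial vector $w_0$ and a fixed sequence of positive step sizes
$\xi_k$, TD(0) updates both weight vectors at the end of each trajectory:
\begin{equation}\label{eq:td}
w_{k+1}=w_k+\xi_kF_k(w_k).
\end{equation}
We can now prove the main theorem.

\begin{theorem}\label{th:td}
Under Assumptions \ref{as:proper}--\ref{as:rank}, if $\sum_k\xi_k=\infty$ and
$\sum_k\xi_k^2<\infty$, then $w_k\to w^*$ with probability 1.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:units}, the vectors $Uw_k$ are TD(0) iterates for the reward
$\epsilon r$, with the same trajectories and step sizes, and the solution for
that reward is $Uw^*$. Since $U$ is invertible, it suffices to treat the reward
$\epsilon r$ for one small $\epsilon$. We may therefore assume that
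$w^\top Gw\ge c\|w\|^2$ for all $w$.

Let $a_k=\|w_k-w^*\|$, $m_k=\E[a_k^2]$ and $d_k=\|w_{k+1}-w_k\|$. The bound on
the coefficients of $F$ gives
\begin{equation}\label{eq:step}
d_k\le\xi_kL_k\max\{1,a_k\},
\end{equation}
where $L_k\ge1$ is a fixed multiple of the length of trajectory $k$. Thus
$K=\E[L_k^2]$ is finite and does not depend on $k$. The pair $(F_k,L_k)$ is
independent of $w_k$, which is determined by the earlier trajectories.

\medskip\noindent\emph{The square.}
By \eqref{eq:step} and independence, $\E[d_k^2]\le K\xi_k^2(1+m_k)$. As
$a_{k+1}\le a_k+d_k$, every $m_k$ is finite by induction. For all large $k$ we
have $K\xi_k\le c$, and so
\begin{equation}\label{eq:dsquare}
\E[d_k^2]\le K\xi_k^2+c\,\xi_km_k.
\end{equation}
Expand $a_{k+1}^2$ using \eqref{eq:td}. Since $\E[F(w)]=-G(w-w^*)$,
independence gives, for these $k$,
\begin{align*}
m_{k+1}&=m_k-2\xi_k\,\E\big[(w_k-w^*)^\top G(w_k-w^*)\big]+\E[d_k^2]\\
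&\le m_k-c\,\xi_km_k+K\xi_k^2.
\end{align*}
Summing over $k$ shows that $\sum_k\xi_km_k<\infty$, and then
$\sum_k\E[d_k^2]<\infty$ by \eqref{eq:dsquare}. Now let
\[
\gamma_k=3\xi_kL_ka_k^2+4d_k^2.
\]
Since $\E[L_ka_k^2]=\E[L_0]\,m_k$, the nonnegative series $\sum_k\gamma_k$ has
finite mean, so it is finite with probability 1. Fix an outcome for which it is
finite.

\medskip\noindent\emph{The cube.}
Let $s_k=\min\{1,a_k\}$. Since $s_k\max\{1,a_k\}=a_k$ and $s_k\le a_k$,
inequality \eqref{eq:step} gives $s_k^2d_k\le\xi_kL_ka_k^2$. Cubing the
inequality $s_{k+1}\le s_k+\min\{1,d_k\}$, in which both summands are at most
1, we obtain
\[
s_{k+1}^3\le s_k^3+3s_k^2d_k+4d_k^2\le s_k^3+\gamma_k.
\]
Consequently, for every $j$,
\begin{equation}\label{eq:tail}
\limsup_{k\to\infty}s_k^3\le s_j^3+\sum_{k\ge j}\gamma_k.
\end{equation}
We have $\sum_k\xi_ka_k^2\le\sum_k\gamma_k<\infty$ while $\sum_k\xi_k=\infty$,
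so $a_j\to0$ along some subsequence. Along it, the right side of
\eqref{eq:tail} tends to zero. Hence $s_k\to0$, that is, $w_k\to w^*$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In a suitable unit of reward, the joint TD(0) algorithm for $J$ and $M$ has a
positive definite mean matrix, just as ordinary TD(0) does. Its convergence
then follows from two expansions and from the fact that a nonnegative series
with finite mean converges with probability 1. No separate argument for the
boundedness of the iterates is needed.

The change of unit is not special to the second moment. The temporal difference
for the $j$th moment is multiplied by $\epsilon^j$ when $r$ is multiplied by
$\epsilon$ and the weights of each moment $i\le j$ by $\epsilon^i$, so the same
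device is available for any finite number of moments. On the other hand, the
proof of Theorem \ref{th:td} uses the fact that the weights are held fixed
during a trajectory, as they are in the algorithm of \citet{tamar13}. Updating
after every transition would require an additional estimate.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition \ref{prop:contraction}}\label{app:contraction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{proof}
Suppose that $\Pi_JPf=\lambda f$, with $\lambda\neq0$ and
$0\ne f\in\mathbb{C}^n$. Then $f$ is a complex combination of the columns of
$\Phi_J$, so $\bar f^\top Q\Pi_J=\bar f^\top Q$. Let $|f|$ be the vector of
moduli of the entries of $f$. The entries of $QP$ are nonnegative, so Lemma
\ref{lem:squares} gives
\[
|\lambda|\;|f|^\top Q|f|=\big|\bar f^\top QPf\big|
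\le|f|^\top QP|f|<|f|^\top Q|f|.
\]
Thus the spectral radius of $\Pi_JP$ is less than some $\beta_J<1$. The series
\[
\|y\|_J\triangleq\sum_{k\ge0}\beta_J^{-k}\,\|(\Pi_JP)^ky\|_q
\]
therefore converges and defines a norm on $\R^n$. Shifting the index shows that
$\|\Pi_JPy\|_J\le\beta_J\|y\|_J$. The norm $\|\cdot\|_M$ is built in the same
way.

The remaining step is the weighting argument of \citet{tamar13}. Take any norms
in which $\Pi_JP$ and $\Pi_MP$ contract, with a common modulus
$\beta_0\in(0,1)$. Let $\kappa$ be the operator norm of $2\Pi_MRP$ from
$\|\cdot\|_J$ to $\|\cdot\|_M$. With $y=z-z'$,
\begin{align*}
\|\Pi Tz-\Pi Tz'\|_\alpha
&\le\alpha\beta_0\|y_J\|_J
 +(1-\alpha)\big(\kappa\|y_J\|_J+\beta_0\|y_M\|_M\big)\\
&\le\Big(\beta_0+\frac{1-\alpha}{\alpha}\,\kappa\Big)\|y\|_\alpha.
\end{align*}
For $\alpha$ close enough to 1 the last factor in parentheses is less than 1,
and we take it as $\beta$.
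\end{proof}

\end{document}
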